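# HOW MANY TYPES CAN A SHORT PANEL REVEAL?

Claude

*Autonomous unpublished manuscript*

We determine how many components of a nonparametric mixture can be shown to exist from $N$ units with $T$ conditionally i.i.d. measurements each. The component densities lie in a Sobolev ball of order $\beta\ge1$ on $[0,1]$ and are bounded away from zero. We consider lower confidence bounds on the number of components that are valid over a class larger by a constant factor. The largest value that such a bound can reliably attain, at any mixture, is $N^{\kappa+o(1)}$. Here $\kappa=1/(4\beta+2)$ with two measurements, $2/(6\beta+3)$ with three, and $2/(4\beta+3)$ with four. Further measurements leave the exponent unchanged as long as $T=o((\log N)^{2\beta+1})$, while a large multiple of $(\log N)^{2\beta+1}$ raises it to $2$. For every fixed $T$, confidence bounds that rest on a rank restriction alone cannot exceed the two-measurement exponent.

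*Keywords:* finite mixture, number of components, one-sided inference, rank test, repeated measurements.

## I INTRODUCTION

Finite mixtures describe unobserved heterogeneity by a list of latent types. With repeated measurements, the length of this list can be learned without parametric assumptions. Bonhomme, Jochmans, and Robin (2012) identify it as the rank of a matrix of Fourier coefficients and estimate it by sequential rank tests. They remark that the decay of these coefficients must restrict the number of types their approach can handle, and they suggest letting that number grow with the length of the panel. Their earnings data, which point to a continuum of types, show why this matters.

This paper quantifies the restriction, and separates the part that is due to rank methods from the part that binds every method. A very rare type can never be ruled out, so only lower confidence bounds on the number of types are informative (Donoho, 1988). We ask how large a valid lower bound can be when both the procedure and the true mixture are as favorable as possible. The true densities are taken to be smooth and bounded away from zero, and validity is required over a constant-factor enlargement of this class.

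We find the exact exponent of $N$. With one square-integrable derivative, for example, it is $1/6$ for two measurements, $2/9$ for three, and $2/7$ for four. It then stays at $2/7$ for all $T=o(\log^3N)$. Thus, although three measurements identify a mixture of linearly independent types, a fourth brings a polynomial gain and a fifth does not. A valid confidence bound for the rank cannot go beyond $1/6$ for any fixed $T$.

The limits come from showing that *every* mixture in the class can be imitated by a random mixture with few types. They are attained by examples, with tests tailored to them. We do not claim that one procedure is optimal at all mixtures at once.

The closest work is on rank estimation. Kasahara and Shimotsu (2014) use matrices of cell probabilities. Kwon and Mbakop (2021) threshold the singular values of an integral operator, allow measurements to be grouped, and give finite-sample guarantees in terms of these singular values. Vandermeulen and Scott (2019) and Vandermeulen and Saitenmacher (2024) obtain sharp relations between panel length and the number of identifiable types, at the population level. For Gaussian location mixtures, Gassiat and Naulet (2026) give minimax rates for the order under separation, and Ma, Wu, and Yang (2024) study approximation by a single mixture with few components. To our knowledge, neither the exponents above nor the polynomial loss of rank methods has been established before.

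The proofs borrow several ideas. The four-measurement example is a noise-stable version of an argument from the truncated moment problem, in which a nonnegative polynomial confines the atoms to its zero set (di Dio and Schmüdgen, 2018; di Dio and Kummer, 2021). The three-measurement example uses the margin argument of Koltchinskii and Panchenko (2002). Our way of deleting types adapts the random walks of Deville and Tillé (2004) and Lovett and Meka (2015). The second-moment method and the quadratic tests are standard (Ingster and Suslina, 2003).

Section II states the main result. Section III gives the limits and Section IV the examples. Section V concludes. Auxiliary results and proofs are in two appendices.

## II SETUP AND MAIN RESULT

Let $\chi_0\equiv1$ and $\chi_j(y)\equiv\sqrt2\cos(\pi jy)$ on $[0,1]$. For $h=\sum_{j\ge1}h_j\chi_j$, put $\|h\|_H^2\equiv\sum_jj^{2\beta}h_j^2$. Let $\mathscr F_L$ be the set of densities with $\|f-1\|_H\le L$ and $f\ge1/L$, and let $\mathscr M_L$ be the set of finitely supported distributions on $\mathscr F_L$.

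A mixture $G$ with $K(G)$ types $f_k$ and proportions $\omega_k$ gives the measurements on one unit the density
$$p_G(y_1,\dots,y_T)=\sum_{k=1}^{K(G)}\omega_k\prod_{t=1}^Tf_k(y_t).$$
Write $\mathbb P_G$ for the law of $N$ independent units. The following is maintained throughout, with $C_0$ an absolute constant fixed in Appendix B.

**Assumption 2.1 (Smoothness).** *The numbers $\beta\ge1$, $L>1$, and $\bar L>C_0L$ are fixed. The true mixture lies in $\mathscr M_L$, and procedures must be valid over $\mathscr M_{\bar L}$.*

The gap between $L$ and $\bar L$ prevents a procedure from exploiting exact knowledge of the boundary of the class. As $\|h\|_\infty\le2\|h\|_H$, all types are uniformly bounded.

Fix $\alpha\in(0,1/2)$. Call a statistic $\widehat K$ *honest* if $\mathbb P_G[\widehat K>K(G)]\le\alpha$ for all $G\in\mathscr M_{\bar L}$. The number of types that a panel can reveal is
$$K^*(N,T)\equiv\sup\big\{k:\ \mathbb P_G[\widehat K\ge k]\ge1-\alpha\ \text{ for some honest }\widehat K\text{ and some }G\in\mathscr M_L\big\}.$$

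**Theorem 2.1 (Number of types).** *There is a constant $A=A(\beta,L,\bar L)$ such that $K^*(N,T)=N^{\kappa+o(1)}$ as $N\to\infty$, where*

| Case | Measurements | $\kappa$ |
|---|---|---|
| (i) | $T=2$ | $1/(4\beta+2)$ |
| (ii) | $T=3$ | $2/(6\beta+3)$ |
| (iii) | $4\le T=o\big((\log N)^{2\beta+1}\big)$ | $2/(4\beta+3)$ |
| (iv) | $T\ge A(\log N)^{2\beta+1}$ | $2$ |

The result combines Theorems 3.1 and 4.1. Below, $c$ and $C$ are positive constants that do not depend on $N$ or $G$.

## III LIMITS

### 3.1 All procedures

**Theorem 3.1 (Imitation).** *Fix $\eta>0$ and one of the cases (i)–(iv). For each $G\in\mathscr M_L$ there is a random $G'\in\mathscr M_{C_0L}$ with $K(G')\le N^{\kappa+\eta}$ such that the total-variation distance between $\mathbb P_G$ and $\mathbb E[\mathbb P_{G'}]$ tends to zero, uniformly in $G$. Hence every honest $\widehat K$ satisfies*
$$\sup_{G\in\mathscr M_L}\mathbb P_G[\widehat K>N^{\kappa+\eta}]\le\alpha+o(1).$$

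Unlike a minimax lower bound, this holds at every mixture in the class. No separation or rank condition on the truth can remove it.

In case (iii), the imitation deletes types at random and reweights the survivors. With $K$ survivors, the error in $p_G$ has size about $K^{-\beta-1/2}$. Because it is spread over about $K$ directions, it goes unnoticed until $N$ reaches $K^{2\beta+3/2}$. With two or three measurements one can do better by also inventing new types, which repair the low-frequency moments. Section 4.1 shows how a fourth measurement exposes invented types.

### 3.2 Rank-based procedures

Rank methods use the fact that a certain kernel has rank at most $K(G)$. The next result covers any such method that keeps its level as a confidence bound for that rank.

**Theorem 3.2 (Rank methods).** *Fix $T\ge2$. Suppose that $\mathbb P[\widehat K>r(p)]\le\alpha$ whenever units are drawn from a continuous positive density $p$ on $[0,1]^T$, in one of the following senses.*

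*(a) For a fixed $1\le s<T$, $r(p)$ is the rank of $p$ as a kernel between its first $s$ and last $T-s$ arguments.*

*(b) Only exchangeable $p$ are considered, and $r(p)$ is the rank of the bivariate marginal.*

*Then $\sup_{G\in\mathscr M_L}\mathbb P_G[\widehat K>N^{1/(4\beta+2)+\eta}]\le\alpha+o(1)$ for every $\eta>0$.*

The exponent in case (iii) exceeds this one by the factor $(8\beta+4)/(4\beta+3)$, which lies between $12/7$ and $2$. Four measurements can therefore reveal nearly the square of the number of types that a rank bound can.

## IV EXAMPLES

**Theorem 4.1 (Attainment).** *For large $N$, in cases (i)–(iv) respectively, $K^*(N,T)$ is at least*
$$cN^{1/(4\beta+2)},\qquad cN^{2/(6\beta+3)}(\log N)^{-8},\qquad cN^{2/(4\beta+3)},\qquad cN^2.$$

The first three bounds use the same test. For a vector $\psi$ of functions on $[0,1]^T$, let $\vartheta(G)\equiv\int\psi\,p_G$ and $\Gamma\equiv\int\psi\psi'$. Write $\|\cdot\|_F$ for the Frobenius norm.

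**Lemma 4.1 (Test).** *Fix $T$ and let $G_0\in\mathscr M_L$. Suppose that $\|\vartheta(G)-\vartheta(G_0)\|\ge\delta$ for all $G\in\mathscr M_{\bar L}$ with $K(G)<k$. If $N\delta^2\ge C\|\Gamma\|_F$, where $C=C(\alpha,\bar L,T)$, then $K^*(N,T)\ge k$.*

### 4.1 Four measurements

Extra measurements can be discarded, so take $T=4$. Let $n\equiv J^4$ and $a\equiv cJ^{-\beta}$. Write the coefficients of a density on $\chi_1,\dots,\chi_{4J}$ as $a(x^1,x^2,x^3,x^4)$, with $x^b\in\mathbb R^J$.

Let $G_0$ be uniform on the $n$ densities for which each $x^b$ is a coordinate vector and all higher coefficients vanish. A unit thus has four independent traits with $J$ values each. For small $c$, $G_0\in\mathscr M_L$.

Consider the $n+8$ quartic forms
$$x^1_{i_1}x^2_{i_2}x^3_{i_3}x^4_{i_4},\qquad c_b\equiv\sum_{i\ne i'}(x^b_i)^2(x^b_{i'})^2,\qquad d_b\equiv\sum_i(x^b_i)^4.$$
Their means under $G_0$ are $1/n$, $0$, and $1$. Build $\psi$ by replacing each monomial with the corresponding tensor product of basis functions. Then $\vartheta(G)$ is $a^4$ times the vector of means of these forms under $G$. The entries of $\psi$ are orthogonal, with squared norms $1$, $J(J-1)$, and $J$. So $\|\Gamma\|_F\le3J^2$.

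Suppose that $\|\vartheta(G)-\vartheta(G_0)\|<\delta\equiv\epsilon a^4J^{-2}$. Let $W_i$ be the mean under $G$ of the monomial indexed by the cell $i=(i_1,\dots,i_4)$. Then
$$\sum_i|W_i-1/n|\le\epsilon,\qquad\mathbb E_G[c_b]\le\epsilon J^{-2},\qquad\mathbb E_G[d_b]\le1+\epsilon.$$

For a type of $G$, let $m_b$ be the largest absolute entry of $x^b$, and let $r_b$ be the sum of the absolute values of the other entries. We have
$$c_b=\sum_i(x_i^b)^2\big(\|x^b\|^2-(x^b_i)^2\big)\ge\big(\|x^b\|^2-m_b^2\big)^2\ge r_b^4/J^2.$$
Therefore $\mathbb E_G[r_b^4]\le\epsilon$ and $\mathbb E_G[m_b^4]\le1+\epsilon$.

Each type has a peak cell, given by the positions of its four largest entries (one per block). Its monomials outside that cell have absolute values summing to $\prod_b(m_b+r_b)-\prod_bm_b$. At least $n-K(G)$ cells are the peak of no type. Sum $W_i$ over these cells, expand the product, and apply Hölder's inequality to get
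$$1-\frac{K(G)}n-\epsilon\ \le\ \big[(1+\epsilon)^{1/4}+\epsilon^{1/4}\big]^4-(1+\epsilon).$$
For a small absolute constant $\epsilon$, this forces $K(G)\ge n/2$.

Lemma 4.1 applies once $N\ge CJ^{8\beta+6}=Cn^{2\beta+3/2}$. This proves Theorem 4.1(iii).

### 4.2 Other panel lengths

With two measurements a single trait suffices. With three, we use nearly $J^2$ types pointing in random directions within $J$ frequencies. In long panels, we check that no two units look alike. The details are in Appendix B.

The types in these examples are linearly dependent, but this is inessential. Adding to each type a tiny multiple of its own unused basis function makes them independent and changes none of the coefficients used by the tests. An arbitrarily small perturbation does the same for the imitations in Theorem 3.1. So Theorem 2.1 continues to hold when linear independence is imposed on all mixtures.

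## V CONCLUSION

For smooth densities bounded away from zero, we have found the exponent of the number of types that a panel can reveal. Rank bounds fall polynomially short of it as soon as $T\ge3$. Among panels of length $o((\log N)^{2\beta+1})$, four measurements are necessary and sufficient for the best exponent.

We have not determined the subpolynomial factors, nor the exponent when $T$ is a small constant multiple of $(\log N)^{2\beta+1}$. Densities that may vanish, and the case $\bar L=L$, are also not covered.

## APPENDIX A: AUXILIARY RESULTS

This appendix states three lemmata and Theorem A.1, which is the core of case (ii). All random choices in our constructions take finitely many values.

Call a random element $\Delta$ of a Hilbert space *$\sigma$-subgaussian* if $\mathbb E\exp\langle\Delta,v\rangle\le\exp(\sigma^2\|v\|^2)$ for all $v$. Call it *locally* $\sigma$-subgaussian if this holds whenever $\sigma\|v\|\le1$.

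**Lemma A.1 (Second moment).** *Let $p$ be a positive density, and use the norm $\|h\|_p^2\equiv\int h^2/p$. Let $\Delta$ be locally $\sigma$-subgaussian. Suppose that, on an event $\mathscr E$ of probability at least $1-\delta$, $q=p+\Delta+\zeta$ is a density, with $\|\Delta\|_p\le\rho$ and $\|\zeta\|_p\le\epsilon$, where $\rho\ge\sigma$. Then*
$$\mathrm{TV}\big(p^{\otimes N},\mathbb E[q^{\otimes N}\mid\mathscr E]\big)\le C\big(N\sigma\rho+\sqrt N\epsilon+\sqrt\delta\big).$$

When $T$ is fixed, $p_G\ge L^{-T}$, so the hypotheses may be checked in the unweighted $\mathsf L_2$ norm.

**Lemma A.2 (Thinning).** *Let $\omega\in(0,\infty)^m$ have average $\bar\omega$, where $m\ge8$. Let $V\subseteq\mathbb R^m$ be a subspace of codimension at most $m/8$. There is a $6\bar\omega$-subgaussian $u\in V$, with $\sum_ku_k=0$ and $\|u\|_\infty\le8\bar\omega$, such that $\omega+u$ is nonnegative and has at least $m/8$ zero entries.*

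Now let $\|h\|_*^2\equiv\sum_{j\ge1}\varpi_jh_j^2$, with any weights $\varpi_j\ge j^{2\beta}$. We identify two-tensors with operators on $\mathsf L_2$. Then $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the $\mathsf L_2$ norm of the kernel, and $\preceq$ is the positive-semidefinite order.

For a linear map $X$ on $\mathbb R^m$, whose coordinate vectors are $e_k$, we have $XX'=\sum_kXe_k\otimes Xe_k$. Put $\mathrm{tr}_*R\equiv\sum_j\varpi_j\langle\chi_j,R\chi_j\rangle$, so that $\mathrm{tr}_*XX'=\sum_k\|Xe_k\|_*^2$. The next lemma holds for any $\beta>0$ and any orthonormal sequence $\{\chi_j,j\ge1\}$.

**Lemma A.3 (Splitting).** *Let $X$ take values in the closed span of $\{\chi_j,j\ge1\}$, let $R=XX'$ have $\mathrm{tr}_*R\le h$, and let $K\ge1$ be an integer.*

*(i) There are subspaces $\mathbb R^m=U_1\supseteq U_2\supseteq\cdots$, with $U_i$ of codimension at most $2(i-1)$, such that, for $v\in U_i$, the first $i-1$ coefficients of $Xv$ vanish and*
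$$i^{2\beta}\|Xv\|_2^2\le\|Xv\|_*^2\le h\|v\|^2/i.$$

*(ii) $R=R_0+R_1$, where $R_0,R_1\succeq0$, $\operatorname{rank}R_0\le2K$, $\|R_1\|\le hK^{-2\beta-1}$, and $\|R_1\|_2\le hK^{-2\beta-1/2}$.*

*(iii) There is a locally $8hK^{-2\beta-3/2}$-subgaussian $\Delta$, with $\mathbb E\|\Delta\|_2^2\le h^2K^{-4\beta-1}$, such that $R+\Delta\succeq0$ has rank at most $3K$ and $\mathrm{tr}_*(R+\Delta)\le h$.*

*(iv) For any $\mu>0$, $R$ is the second moment of a symmetric measure of mass $\mu$ with at most $2\operatorname{rank}R+1$ atoms, each of $*$-norm at most $\sqrt{h/\mu}$.*

**Theorem A.1 (Third moments).** *Let $K=\lceil N^\gamma\rceil$ for a fixed $\gamma\in(0,1)$. Let $\nu$ be a centered probability measure with at most $N$ atoms in the unit ball of $\|\cdot\|_*$, with second and third moments $\Sigma$ and $M$. There is a $\sigma$-subgaussian three-tensor $\Delta$ with $\|\Delta\|_2\le\rho$, where*
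$$\sigma=N^{o(1)}K^{-3\beta/2-1},\qquad\rho=\sigma\sqrt K,$$
*such that the following holds with probability $1-o(1)$. Some centered probability measure with $N^{o(1)}K$ atoms, all of $*$-norm at most an absolute constant $C_1\ge1$, has second and third moments within $N^{o(1)}K^{-2\beta-1/2}+1/N$ of $\Sigma$ and $M+\Delta$ in $\mathsf L_2$. All bounds are uniform in $\nu$.*

We use the following published results.

**(F1)** Given $\phi_1,\dots,\phi_m\in\mathbb R^d$ and $b>0$, there are $t_k\in[0,1]$, at most $d/b$ of which differ from one, such that $t_k^2\phi_k'(\sum_it_i^2\phi_i\phi_i')^+\phi_k\le b$ for all $k$ (Cohen et al., 2015, Lemma 1).

**(F2)** Let $Z$ be a sum of independent positive-semidefinite $d\times d$ matrices of norm at most $b$. If $\mathbb EZ\succeq\mu\mathsf I$, then $Z\succeq\mu\mathsf I/2$. If $\mathbb EZ\preceq\mu\mathsf I$, then $Z\preceq2\mu\mathsf I$. Each conclusion fails with probability at most $de^{-\mu/(8b)}$ (Tropp, 2012, Theorem 1.1).

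**(F3)** If $u$ is $\sigma$-subgaussian and the $M_k$ are fixed $d_1\times d_2$ matrices, then
$$\mathbb E\Big\|\sum_ku_kM_k\Big\|\le C\sigma\sqrt{\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_kM_kM_k'\Big\|,\Big\|\sum_kM_k'M_k\Big\|\Big\}^{1/2}.$$
This is the Gaussian bound of Tropp (2012, Theorem 1.5) combined with Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

**(F4)** A polynomial $\xi$ of degree two in independent signs satisfies $(\mathbb E|\xi|^q)^{1/q}\le(q-1)(\mathbb E\xi^2)^{1/2}$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

**(F5)** For independent signs $s_k$, a bounded $\mathscr C\subset\mathbb R^n$, and a 1-Lipschitz $g$ with $g(0)=0$, we have $\mathbb E\sup_{W\in\mathscr C}\sum_ks_kg(W_k)\le\mathbb E\sup_{W\in\mathscr C}\sum_ks_kW_k$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12).

**(F6)** For $\epsilon\le1$, $\mathscr F_L$ can be partitioned into at most $\exp(C\epsilon^{-1/\beta})$ sets of $\mathsf L_2$-diameter at most $\epsilon$ (Kolmogorov and Tikhomirov, 1959).

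## APPENDIX B: PROOFS

**Proof of Lemma A.1.** We may assume that the sum in parentheses is small. Note that $N\sigma\epsilon\le\sqrt{N\sigma\rho}\,\sqrt N\epsilon$. Let tildes denote an independent copy. The chi-square divergence satisfies
$$1+\chi^2=\mathbb E\big[(1+\langle q-p,\tilde q-p\rangle_p)^N\mid\mathscr E,\tilde{\mathscr E}\big]\le\frac{e^{N\epsilon^2}}{(1-\delta)^2}\,\mathbb E\Big[1_{\tilde{\mathscr E}}e^{N\langle\Delta,\tilde\Delta+\tilde\zeta\rangle_p}\cdot1_{\mathscr E}e^{N\langle\tilde\Delta,\zeta\rangle_p}\Big].$$
Apply the Cauchy–Schwarz inequality. Then integrate the first factor over $\Delta$ and the second over $\tilde\Delta$, which is allowed because $2N\sigma(\rho+\epsilon)\le1$. The expectation is at most $\exp(4N^2\sigma^2(\rho+\epsilon)^2)$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$. □

**Proof of Lemma A.2.** Normalize $\bar\omega=1$. We move the weights in steps, and stop once $m/8$ of them vanish. Call a coordinate active if its current weight lies in $(0,8)$.

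At step $t$, choose a unit vector $d_t\in V$ that is supported on the active coordinates, sums to zero, and is orthogonal to $d_1,\dots,d_{t-1}$. Consider the interval of $z\in[-8,8]$ for which adding $zd_t$ keeps the active weights in $[0,8]$. Move to one of its endpoints, with probabilities that give the step mean zero.

Such a direction always exists. Before stopping, fewer than $m/8$ weights vanish and at most $m/8$ are $8$ or more. So more than $3m/4$ coordinates are active. Each step shorter than $8$ deactivates a coordinate for good, so there have been fewer than $m/4$ such steps. The displacement $u$ satisfies $\|u\|^2\le\|u\|_\infty\|u\|_1\le16m$. By orthogonality, there have been at most $m/4$ steps of length $8$. Thus $d_t$ faces at most $m/8+1+m/2\le3m/4$ linear constraints. The same count shows that the walk stops.

By Hoeffding's lemma, $\exp(\langle u,v\rangle-32\sum_t\langle d_t,v\rangle^2)$ is a supermartingale along the walk. Bessel's inequality then gives $\mathbb Ee^{\langle u,v\rangle}\le e^{32\|v\|^2}$. □

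**Proof of Lemma A.3.** (i) Require that $v$ be orthogonal to the first $i-1$ right singular vectors of $X$ for the $*$-norm, and that the first $i-1$ coefficients of $Xv$ vanish. The $i$th squared singular value is at most $h/i$.

(ii) Let $R_1\equiv XQX'$, where $Q$ projects onto $U_K$. Then $\|R_1\|\le hK^{-2\beta-1}$, $\operatorname{tr}R_1\le hK^{-2\beta}$, and $\|R_1\|_2^2\le\|R_1\|\operatorname{tr}R_1$.

(iii) By the singular value decomposition, $R_1=\sum_ib_i\otimes b_i$ with $*$-orthogonal $b_i$. Draw $z_k\equiv\sum_is_{ki}b_i$ for $k\le K$, using independent signs, and set
$$\Delta\equiv K^{-1}\sum_kz_k\otimes z_k-R_1.$$
Since $\|z_k\|_*^2=\mathrm{tr}_*R_1$ and $\|z_k\|_2^2\le hK^{-2\beta}$, only the subgaussian bound remains to be shown. The variable $\xi\equiv\langle\Delta,v\rangle$ is a centered quadratic in the signs, with variance at most $2\|R_1\|^2\|v\|_2^2/K$. With $\sigma\equiv8hK^{-2\beta-3/2}$ and $\sigma\|v\|_2\le1$, (F4) gives
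$$\mathbb Ee^\xi\le1+\sum_{q\ge2}(\sigma\|v\|_2/2)^q\le1+\sigma^2\|v\|_2^2.$$

(iv) Write $R=\sum_ir_ib_i\otimes b_i$, with $\operatorname{rank}R$ terms and $\|b_i\|_*=1$, and let $r\equiv\sum_ir_i\le h$. Put mass $\mu r_i/(2r)$ at each of $\pm\sqrt{r/\mu}\,b_i$. If $R=0$, use the origin. □

**Proof of Theorem A.1.** Set
$$\varepsilon\equiv e^{-\sqrt{\log N}},\qquad D\equiv\varepsilon^3K,\qquad\lambda\equiv\varepsilon^{-2}D^{-2\beta-1}.$$
The symbol $\lesssim$ denotes inequality, of numbers or of operators, up to a fixed power of $\log N$. Any such power times $\varepsilon$ tends to zero.

We proceed in rounds. A round reweights some original atoms, preserving their total mass, and adds auxiliary atoms that later rounds leave alone. Sort the original atoms of current weight at least $N^{-2}$ into $O(\log N)$ dyadic weight classes. As long as the largest class has $m\ge K$ members, run Steps 1–4 on it. This deletes at least $m/64$ of them, so there are $O(\log^2N)$ rounds.

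*Step 1: Choosing the atoms to reweight.* Let the class be $x_1,\dots,x_m$, with weights in $[w,2w)$, and define $Xe_k\equiv x_k$. Then $wm\le1$ and $wXX'\preceq S$, where $S$ is the second moment of the current measure.

Apply Lemma A.3(i) with $h=m$. For $0\le l<\bar l\equiv\lceil\log_2m\rceil$, let $P_l$ project onto $U_{2^l}\ominus U_{2^{l+1}}$, and let $P_{\bar l}$ project onto $U_{2^{\bar l}}$. Put $P\equiv\sum_{2^l\le D}P_l$ and $Q\equiv\mathsf I-P$. Then $\operatorname{rank}P_l\le4\cdot2^l$, and
$$\|XP_lv\|_*^2\le m2^{-l}\|v\|^2,\qquad w\|XP_lX'\|\le2^{-l(2\beta+1)},\qquad w\|XQX'\|\le D^{-2\beta-1}.\tag{B.1}$$

Write $\xi_{kl}\equiv P_le_k$ and $x_{kl}\equiv X\xi_{kl}$, so that $x_k=\sum_lx_{kl}$. We have $\sum_{k,l}2^{-l}\|\xi_{kl}\|^2\le4(\bar l+1)$. Hence, on a set $I_1$ of at least $m/2$ indices and for all $l$,
$$\|\xi_{kl}\|^2\lesssim2^l/m,\qquad\|x_{kl}\|_*\lesssim1,\qquad\|x_{kl}\|_2\lesssim2^{-l\beta}.\tag{B.2}$$

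Stack the products $\xi_{kl}\otimes\xi_{kl'}$ with $2^{l+l'}\le D$ into a vector $\phi_k$. These vectors lie in a space of dimension $d\lesssim D$. Apply (F1) on $I_1$ with $b=4d/m$. The set $I_2$ on which $t_k=1$ has at least $m/4$ members.

Include each index of $I_1$ in a set $\mathscr S$ independently, with probability $\pi\equiv(\log N)^CD/m<1$ for a large $C$. Apply (F2) to the outer products of the whitened vectors $t_k\phi_k$, to those of the $Pe_k$, and to $|\mathscr S|$. It follows that we can fix an $\mathscr S$ with
$$|\mathscr S|\le2\pi m,\qquad\sum_{i\in\mathscr S}Pe_ie_i'P\preceq2\pi\mathsf I,\qquad\sum_{k\in I_2}\phi_k\phi_k'\preceq\frac2\pi\sum_{i\in\mathscr S}\phi_i\phi_i'.\tag{B.3}$$

By the last inequality, $\phi_k=\sum_{i\in\mathscr S}a_{ik}\phi_i$ for $k\in I_2$, where the matrix $\mathsf A=(a_{ik})$ has $\|\mathsf A\|^2\le2/\pi\le m/D$. So $\|\mathsf A\|_F^2\le2|\mathscr S|/\pi\le4m$. Its columns therefore satisfy $\|a_k\|^2\le32$ on a set $I_3\subseteq I_2$ of at least $m/8$ indices.

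*Step 2: Deleting atoms.* Call a triple $(l_1,l_2,l_3)$ low if $2^{l_1+l_2+l_3}\le D^{3/2}$. In the expansion
$$x_k^{\otimes3}=\sum_{l_1,l_2,l_3}x_{kl_1}\otimes x_{kl_2}\otimes x_{kl_3},$$
let $H_k$ collect the triples that are not low. By (B.2), $\|H_k\|_2\lesssim D^{-3\beta/2}$.

The map $u\mapsto\sum_{k\in I_3}u_kH_k$ thus has norm $\lesssim D^{-3\beta/2}$ on the orthogonal complement $V$ of its first $\lfloor|I_3|/8\rfloor$ right singular vectors. Change the weights on $I_3$ by the vector $u$ of Lemma A.2. It is $12w$-subgaussian, and $\|u\|_\infty\le16w$.

As $w\le1/m\le1/K$, the tensor $\sum_ku_kH_k$ has subgaussian constant $\lesssim D^{-3\beta/2}/K$ and norm $\lesssim D^{-3\beta/2}/\sqrt K$. Define $\Delta$ as the sum of these tensors over all rounds. Conditioning round by round gives the stated $\sigma$ and $\rho$. The reweighting does not depend on the auxiliary atoms, so $\Delta$ is defined whether or not Step 3 succeeds.

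*Step 3: Cancelling the low triples.* Let $Y_l\equiv\sum_{k\in I_3}u_k\xi_{kl}a_k'$ and $\mathsf U\equiv\operatorname{diag}(u)$, with $u=0$ outside $I_3$. We claim that
$$\|Y_l\|^2\lesssim w^2(1+2^l/D),\qquad\max_{i\in\mathscr S}\|Y_le_i\|^2\lesssim w^22^l/D,\qquad\|P\mathsf UP\|^2\lesssim w^2D/m.\tag{B.4}$$
Each bound comes from (F3).

- For the first, $\sum_k\|a_k\|^2\xi_{kl}\xi_{kl}'\preceq32\,\mathsf I$ and $\sum_k\|\xi_{kl}\|^2a_ka_k'\lesssim(2^l/D)\,\mathsf I$.
- For the second, arrange the columns $Y_le_i$ as diagonal blocks and use $\sum_ka_{ik}^2\|\xi_{kl}\|^2\lesssim2^l/D$.
- For the third, use $\|Pe_k\|^2\lesssim D/m$.

By Markov's inequality, (B.4) holds for all $l$ and all rounds with probability $1-o(1)$. We work on this event.

Take a low triple with $l_1\le l_2\le l_3$, so that $2^{l_1+l_2}\le D$. Let $r\in\{1,3,6\}$ be its number of distinct rearrangements, let $\mathrm{Sym}$ average over permutations of the factors, and put $z_{il}\equiv XY_le_i$. Through these rearrangements, the reweighting changes the third moment by
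$$r\,\mathrm{Sym}\sum_{k\in I_3}u_k\,x_{kl_1}\otimes x_{kl_2}\otimes x_{kl_3}=r\,\mathrm{Sym}\sum_{i\in\mathscr S}x_{il_1}\otimes x_{il_2}\otimes z_{il_3}.\tag{B.5}$$

The uniform law on the four points $s_1v_1+s_2v_2+s_1s_2v_3$, with $s_1,s_2=\pm1$, has second moment $\sum_jv_j\otimes v_j$ and third moment $6\,\mathrm{Sym}(v_1\otimes v_2\otimes v_3)$. For each sorted low triple and each $i\in\mathscr S$, add this law with mass $q\equiv\varepsilon wm/D$ and
$$v_1=\theta x_{il_1},\qquad v_2=\theta x_{il_2},\qquad v_3=-\frac{r\,z_{il_3}}{6q\theta^2}.$$
Here $\theta$ is a negative power of $\log N$ that makes $\|v_1\|_*,\|v_2\|_*\le1$. This cancels (B.5) exactly.

By (B.1) and (B.4), $\|v_3\|_*^2\lesssim D/(\varepsilon^2m)\le\varepsilon$. So the round adds $\lesssim D$ atoms, of norm at most $3$ and total mass $\lesssim\varepsilon$.

*Step 4: The second moment.* By (B.3), the vectors $v_1$ and $v_2$ contribute $\lesssim\pi qXX'\lesssim\varepsilon wXX'$. The vectors $v_3$ at level $l$ contribute
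$$\lesssim q^{-1}\|Y_l\|^2XP_lX'\lesssim\varepsilon^2(1+2^l/D)\,wXP_lX'\lesssim\varepsilon^2\big(wXX'+D^{-2\beta-1}\mathsf I\big),$$
where (B.1) is used for $2^l>D$. The reweighting contributes $X\mathsf UX'$, and
$$\mathsf U\preceq\|P\mathsf UP\|P+16w(\varepsilon P+\varepsilon^{-1}Q)+16wQ.$$
So $X\mathsf UX'\lesssim\varepsilon(wXX'+\lambda\mathsf I)$. Altogether, a round increases $S+\lambda\mathsf I$ by a factor of at most $1+\varepsilon(\log N)^C$.

*Step 5: Restoring mass, mean, and covariance.* After the last round, discard the original atoms of weight below $N^{-2}$. What remains has $\lesssim K$ atoms of norm at most $3$, mass at most $2$, and second moment $S_1\preceq2(\Sigma+\lambda\mathsf I)$. Its third moment is within $1/N$ of $M+\Delta$. The three operations below leave the third moment unchanged.

First, let $z$ be the first moment, so that $\|z\|_*\le6$ and $z\otimes z\preceq2S_1$. Add mass $4/3$ at $-z$ and mass $1/6$ at $2z$. The first moment becomes zero, and the second is at most $5S_1$.

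Second, multiply all atoms by $20$ and all weights by $20^{-3}$. The atoms now have norm at most $240$, the mass is below $1/2$, and the second moment is $S_2\preceq(\Sigma+\lambda\mathsf I)/2$.

Third, write $S_2=ZZ'$, where $Z$ has $\lesssim K$ columns. Let $Z_1\equiv\Sigma(\Sigma+\lambda\mathsf I)^{-1}Z$, $Z_2\equiv Z-Z_1$, and $E\equiv2Z_2Z_2'$. Then $2Z_1Z_1'\preceq\Sigma$ and $E\preceq\lambda\mathsf I$. Consequently,
$$S_2\preceq\Sigma+E,\qquad\|E\|_2\lesssim\lambda\sqrt K,\qquad\mathrm{tr}_*E\le4\,\mathrm{tr}_*S_2+2\,\mathrm{tr}_*\Sigma.$$
So $R\equiv\Sigma+E-S_2\succeq0$, and $\mathrm{tr}_*R$ is bounded by an absolute constant. Split $R=R_0+R_1$ by Lemma A.3(ii). Use the missing mass, which exceeds $1/2$, to add the symmetric measure of Lemma A.3(iv) for $R_0$.

The result is a centered probability measure whose atoms have norm bounded by an absolute constant. Its second moment is $\Sigma+E-R_1$, as required. □

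**Proof of Theorem 3.1.** The final assertion follows from the first by averaging the honesty condition over $G'$. We may take $\eta$ small. Put $K\equiv\lceil N^{\kappa+\eta/2}\rceil$.

*Case (iv).* Let $G'$ be the empirical distribution of $K$ independent draws from $G$. Unless two units select the same draw, their types are i.i.d. from $G$. The distance is thus at most $N^2/(2K)$.

*Case (iii).* This argument applies to every $T=o((\log N)^{2\beta+1})$, including $T=3$, and its constants do not depend on $T$. Fix $0<b<b'<\beta$. Let $\tau\equiv T^{1/(2\beta+1)}$ and $\epsilon\equiv\tau^{-\beta}$, so that $T\epsilon^2=\tau$ and $e^{C\tau}=N^{o(1)}$.

Suppose that the current mixture has density $p$ and $n>K$ types. By (F6), some $m\ge e^{-C\tau}n\ge8$ of them, say $f_1,\dots,f_m$, lie within $\epsilon$ of each other. Let $\mu$ be their total weight, and define
$$g_0\equiv\exp\Big(\sum_{k\le m}\frac{\omega_k}\mu\log f_k\Big),\qquad Z\equiv\int g_0,\qquad g\equiv g_0/Z.$$

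The functions $\log(f_k/g_0)$ are bounded, have weighted average zero, and have $\mathsf L_2$ norm at most $C\epsilon$. A second-order expansion of the exponential gives $0\le1-Z\le C\epsilon^2$. Since $Z\ge1/L$, we get $Z\ge e^{-C\epsilon^2}$ and $\|f_k-g\|_2\le C\epsilon$. By Jensen's inequality,
$$p\ge\mu Z^Tg^{\otimes T}\ge\mu e^{-C\tau}g^{\otimes T}.\tag{B.6}$$

Work in $\mathsf L_2(1/g)$, where $g$ is a unit vector orthogonal to all functions with integral zero. Apply Gram–Schmidt to $f_1-g,\chi_1,\chi_2,\dots$, omitting redundant terms, to obtain $\upsilon_1,\upsilon_2,\dots$. As $\|f_k-f_1\|_H\le2L$,
$$\sum_{j>i}\langle f_k-g,\upsilon_j\rangle^2\le C\min\{\epsilon^2,i^{-2\beta}\}\qquad(i\ge0).$$

Let $s_j\equiv\frac12\min\{1,(\tau/j)^{b'}\}$, and define an operator by $\mathsf Dg=g$ and $\mathsf D\upsilon_j=s_j\upsilon_j$. Summing the last display over dyadic blocks shows that $f_k=\mathsf D\tilde f_k$ with $\|\tilde f_k\|^2\le1+C\epsilon^2$. Hence $\|\tilde f_k^{\otimes T}\|\le e^{C\tau}$.

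On symmetric tensors, the eigenvalues of $\mathsf D^{\otimes T}$ are the products $\prod_js_j^{n_j}$, one for each sequence of nonnegative integers with $\sum_jn_j\le T$. Their $1/b$-th powers sum to at most $\prod_j(1-s_j^{1/b})^{-1}\le e^{C\tau}$. The $i$th largest eigenvalue is therefore at most $e^{C\tau}i^{-b}$.

Consider the map $u\mapsto\sum_ku_k\tilde f_k^{\otimes T}$. Let $V$ consist of the $u$ that are orthogonal to its first $\lfloor m/16\rfloor$ right singular vectors, and whose image is orthogonal to the first $\lfloor m/16\rfloor$ of the eigenvectors just described. With (B.6), this gives
$$\Big\|\sum_ku_kf_k^{\otimes T}\Big\|_p\le\mu^{-1/2}e^{C\tau}m^{-b}\|u\|\qquad(u\in V).$$

Reweight by Lemma A.2, with $\bar\omega=\mu/m$. Lemma A.1 applies with $\zeta=0$, $\delta=0$, and $\sigma\rho\le e^{C\tau}m^{-2b-3/2}$. So this step costs at most $Ne^{C\tau}n^{-2b-3/2}$ in total variation. It deletes a fraction of at least $e^{-C\tau}$ of the types.

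Repeat until $n\le K$. The costs are dominated by a geometric series, with sum at most $Ne^{C\tau}K^{-2b-3/2}$. This tends to zero when $b$ is close enough to $\beta$. The resulting mixture lies in $\mathscr M_L$.

*Cases (i) and (ii).* In case (ii), first use the preceding argument to reduce to at most $N$ types.

Take $\varpi_j\equiv B+j^{2\beta}$. By the Cauchy–Schwarz inequality, we can fix $B$ so large that $\|h\|_\infty\le\|h\|_*/(6C_1L^2)$. Partition $\mathscr F_L$ into a fixed number of cells of $\mathsf L_2$-diameter at most $B^{-1/2}$. We treat the cells independently and keep their masses.

Within a cell, write $f=\bar f+3Lx$, where $\bar f$ is the mean type. Then $x$ is centered and $\|x\|_*\le1$. Conversely, $\bar f+3Lx\in\mathscr F_{C_0L}$ whenever $\|x\|_*\le C_1$, where $C_0\equiv1+3C_1$. If $x$ has second and third moments $\Sigma$ and $M$, the cell has density
$$\bar f^{\otimes2}+9L^2\Sigma\quad(T=2),\qquad\bar f^{\otimes3}+27L^2\,\mathrm{Sym}(\bar f\otimes\Sigma)+27L^3M\quad(T=3).$$

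For $T=2$, replace $\Sigma$ by $\Sigma+\Delta$ from Lemma A.3(iii), and represent it by Lemma A.3(iv). This uses $O(K)$ types. By Markov's inequality, Lemma A.1 applies with $\rho=K^{-2\beta-1/2}\log N$ and $\delta=o(1)$. Moreover, $N\sigma\rho\le CNK^{-4\beta-2}\log N\to0$.

For $T=3$, use Theorem A.1, conditioning on success in every cell. This uses $N^{o(1)}K$ types. In Lemma A.1,
$$N\sigma\rho=N^{1+o(1)}K^{-3\beta-3/2},\qquad N\epsilon^2\le N^{1+o(1)}K^{-4\beta-1}+C/N.$$
Both tend to zero, because $4\beta+1\ge3\beta+3/2=1/\kappa$. □

**Proof of Theorem 3.2.** Let $K\equiv\lceil N^{1/(4\beta+2)+\eta/2}\rceil$.

(a) View $F_k\equiv(f_k^{\otimes s},f_k^{\otimes(T-s)})$ as an element of the direct sum of two $\mathsf L_2$ spaces. Order the product basis functions of this sum by $\Pi\equiv\prod_t\max\{1,j_t\}$. For $b\in(1/2,\beta)$, the series $\sum\Pi^{-\beta/b}$ converges, so the $i$th function has $\Pi^\beta\ge ci^b$. The $F_k$ are thus uniformly bounded in the norm with weights $i^{2b}$.

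Apply Lemma A.3(iii), with $b$ in place of $\beta$, to $R=\sum_k\omega_kF_k\otimes F_k$. The off-diagonal block of $R$ is $p_G$. That of $R+\Delta$ is a kernel $q$ of rank at most $3K$.

The vectors $z_k$ in the proof of that lemma have bounded weighted norm, and their first $K-1$ coefficients vanish. Their components are therefore continuous, integrate to zero, and are $O(K^{1/2-b})$ uniformly. Since $R_1=\mathbb E[z_k\otimes z_k]$, $q$ is a continuous positive density for large $N$.

Use Lemma A.1 with $\rho=K^{-2b-1/2}\log N$. Then $N\sigma\rho\le CNK^{-4b-2}\log N\to0$ for $b$ close to $\beta$. Averaging the coverage condition over $q$ gives the result.

(b) Apply Lemma A.3(iii) to $R=\sum_k\omega_k(f_k-1)^{\otimes2}$, and take $q\equiv p_G+\sum_{t<t'}\Delta(y_t,y_{t'})$. This density is exchangeable, and its bivariate marginal has rank at most $3K+2$. Conclude as in (a). □

**Proof of Lemma 4.1.** Let $\psi_n$ be the value of $\psi$ at unit $n$. Let $U$ be the average of $(\psi_n-\vartheta(G_0))'(\psi_{n'}-\vartheta(G_0))$ over pairs $n\ne n'$. Its mean is $d^2\equiv\|\vartheta(G)-\vartheta(G_0)\|^2$. As $p_G$ is bounded, the covariance matrix of $\psi_n$ is at most $C\Gamma$. Hoeffding's decomposition gives
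$$\operatorname{var}U\le C\big(d^2\|\Gamma\|_F/N+\|\Gamma\|_F^2/N^2\big).$$
Report $\widehat K=k$ if $U\le\delta^2/2$, and $\widehat K=1$ otherwise. Chebyshev's inequality bounds both error probabilities by $\alpha$. □

**Proof of Theorem 4.1.** Case (iii) was proved in Section 4.1. In the other cases, again take $a\equiv cJ^{-\beta}$, with $c$ small enough that $G_0\in\mathscr M_L$.

*Case (i).* Let $G_0$ be uniform on the densities $1\pm a\chi_j$, $1\le j\le J$. Let $\psi$ list the $\chi_i\otimes\chi_j$ with $1\le i,j\le J$, so that $\|\Gamma\|_F=J$. As matrices, $\vartheta(G_0)=a^2\mathsf I/J$, while $\vartheta(G)$ has rank at most $K(G)$. Lemma 4.1 applies with $k=J/2$ and $\delta^2=a^4/(2J)$, provided that $N\ge CJ^{4\beta+2}$.

*Case (ii).* Write the coefficients of a density on $\chi_{J+1},\dots,\chi_{2J}$ as $ax$. On $\mathscr F_{\bar L}$ we have $\|x\|\le R\equiv\bar L/c$. Put
$$\ell\equiv\log J,\qquad n\equiv\lfloor J^2/\ell^3\rfloor,\qquad\theta\equiv1/(8R^2\ell^2).$$
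Draw $d_1,\dots,d_n$ uniformly from $\{\pm J^{-1/2}\}^J$ and signs $s_1,\dots,s_n$, all independently. Let $G_0$ give weight $1/n$ to each density $1+as_k\sum_jd_{kj}\chi_{J+j}$, and let $\psi_k\equiv(\sum_jd_{kj}\chi_{J+j})^{\otimes3}$. Then
$$\vartheta(G)=a^3W(G),\qquad W_k(G)\equiv\mathbb E_G\langle d_k,x\rangle^3,\qquad\Gamma_{kk'}=\langle d_k,d_{k'}\rangle^3.$$

For $k\ne k'$, $\mathbb E\Gamma_{kk'}^2\le15J^{-3}$. By Markov's and Hoeffding's inequalities, with probability tending to one,
$$\|\Gamma\|_F^2\le2n,\qquad\sum_k|W_k(G_0)-s_k/n|\le1/8,\qquad\max_{k\ne k'}|\langle d_k,d_{k'}\rangle|\le J^{-1/3}.\tag{B.7}$$

Let $\varphi(t)$ be the cube of $t$ after clipping $t$ to $[-\theta,\theta]$. Thus $|\varphi(t)|\le\min\{|t|^3,\theta t^2\}$. For fixed $x$ with $\|x\|\le R$, the variable $t=\langle d_k,x\rangle$ satisfies $\mathbb Ee^{Jt^2/(4R^2)}\le\sqrt2$. With $\lambda\equiv J\ell^2$, it follows that
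$$\mathbb Ee^{\lambda s_k\varphi(t)}\le1+\lambda^2\,\mathbb E[t^6e^{\lambda\theta t^2}]\le1+C\lambda^2J^{-3}.$$
A $J^{-3}$-net of the ball has $e^{CJ\ell}$ points, and so
$$\mathbb E\sup_{\|x\|\le R}\sum_ks_k\varphi(\langle d_k,x\rangle)\le\frac{CJ\ell}\lambda+\frac{Cn\lambda}{J^3}+\frac{3\theta^2n}{J^3}\le\frac C\ell.$$

Let $\mathscr C$ be the convex hull of the vectors $(\varphi(\langle d_k,x\rangle))_{k\le n}$ with $\|x\|\le R$. Let $\Lambda(W)\equiv\sum_ks_k[W_k]$, where $[\cdot]$ clips to $[-1/n,1/n]$. By (F5), applied given the $d_k$, the nonnegative variable $\sup_{\mathscr C}\Lambda$ has mean at most $C/\ell$. Fix a draw for which it is at most $1/8$ and (B.7) holds. Then $\Lambda(W(G_0))\ge7/8$.

Suppose that $\|x\|\le R$ and $|\langle d_k,x\rangle|>\theta$ for $r$ indices. By (B.7), $r\theta^2\le R^2(1+rJ^{-1/3})$, so $r\le C\ell^4$. Hence $W(G)$ agrees with an element of $\mathscr C$ outside at most $C\ell^4K(G)$ coordinates. For $K(G)<n/\ell^5$, this gives $\Lambda(W(G))\le1/8+C/\ell\le3/8$.

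As $\Lambda$ is 1-Lipschitz for $\|\cdot\|_1$, we obtain $\|W(G)-W(G_0)\|_1\ge1/2$. Lemma 4.1 thus applies with $k=n/\ell^5$ and $\delta=a^3/(2\sqrt n)$, provided that $N\ge CJ^{6\beta+3}$.

*Case (iv).* Let $J\equiv\lceil24\log N\rceil$. Let $G_0$ be uniform on the densities $1+aJ^{-1/2}\sum_{j=1}^Js_j\chi_j$, with $s_j=\pm1$. For each unit, estimate its coefficients on $\chi_1,\dots,\chi_J$ by averaging over its measurements.

Use Bernstein's inequality and a $1/2$-net of the unit sphere. For any type in $\mathscr F_{\bar L}$, the Euclidean error is at most $C(\sqrt{J/T}+J^{3/2}/T)$, except with probability $e^{-J}$. This is below $a/4$ when $A$ is large.

Report $\widehat K=k$ if all $N$ estimates are more than $a/2$ apart, and $\widehat K=1$ otherwise. Under $G_0$, the true coefficient vectors of two units are closer than $a$ with probability at most $e^{-J/8}\le N^{-3}$. So $\widehat K=k$ with probability tending to one.

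If $K(G)<k$, Maclaurin's inequality bounds the probability that all units have distinct types by $\exp(-N(N-1)/(2k))$. This is below $\alpha/2$ when $k$ is a small multiple of $N^2$. Hence $\widehat K$ is honest for large $N$. □
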